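# The Sharp Time Horizon of a Branching Particle Approximation to a Filtering Micromovement Model

Claude

*Autonomous unpublished manuscript*

**Abstract**

Xiong and Zeng showed that a branching particle filter started from $n$ particles approximates the optimal filter of a micromovement model at rate $n^{-1/2}$ on a fixed time interval. We determine how long this rate lasts. Suppose that the signal satisfies a two-sided mixing condition, and that the trading intensities are time-independent, bounded above and away from zero, and not all constant. Let $\gamma$ be the long-run branching variance per particle and unit time. For a bounded nonconstant test function, the $p$th moment of the error is $O(n^{-p/2})$ up to time $\theta n/(\gamma\log n)$ if $\theta<4/p$. It equals $n^{-2/\theta+o(1)}$ at that time if $\theta\ge4/p$. The central limit theorem holds at time $T$ if and only if $T=o(n)$. At times proportional to $n$, the system has either collapsed to one particle or has a mixed normal error governed by Feller's diffusion. On a fixed interval no mixing is needed: we obtain the rate $n^{-1/2}$, and a one-time central limit theorem with an error bound, for any càdlàg Markov signal and bounded positive intensities. All results are uniform in the branching step.

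*Mathematics Subject Classification.* Primary: 60G35, 65C35; Secondary: 60F05, 60J80, 60G55.

*Key Words:* Branching particle filter, counting process, Feller diffusion, central limit theorem, ultra-high frequency data.

## 1 Introduction

Transaction prices are recorded at irregular times and differ from the value of the asset by trading noise. The filtering micromovement (FM) model of Zeng [17] captures both features. The value is a hidden Markov process, and the trades at each price level form a counting process whose intensity depends on it. Estimating the value is then a nonlinear filtering problem.

Xiong and Zeng [16] approximated this filter by a branching particle system of the type studied in [5, 6, 7]. For a one-dimensional diffusion signal and a fixed $T$, their main theorems bound the error on $[0,T]$ by a constant times $n^{-1/2}$ and describe its fluctuations. The constants in their argument grow exponentially in $T$. Since ultra-high frequency records are long, it is important to know for which $T$ the conclusions remain true.

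Much is known for related algorithms. For a fixed number of particles, time-uniform bounds go back to Del Moral and Guionnet [10] under strong mixing. They were recently extended to non-compact time-homogeneous models in [9]. Cox, Horton and Villemonais [4] obtain such bounds for a branching system whose size is confined to a prescribed range. Fixed-horizon central limit theorems for various schemes appear in [7, 13, 15], and a Berry–Esseen bound for fixed-size systems appears in [12]. Horizons proportional to the number of particles are treated in [1], for the normalizing constant of a fixed-size system.

These long-time results do not apply to the algorithm of [16], which does not control its population. Its number of particles is known to be a martingale [5, 11], and so may become small. To our knowledge, the time scale on which this destroys the convergence rate has not been determined.

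In this paper we find that time scale, including its constant, for mixing signals (Assumption 3 below). The $L^p$ rate $n^{-1/2}$ holds up to time
$$\frac{4}{p\gamma}\,\frac{n}{\log n},$$
in the sense that it holds below every smaller multiple and fails at every larger one (Theorem 3). We also find the exact error exponent beyond this time. The central limit theorem lasts longer, precisely while $T=o(n)$, and we identify what replaces it (Theorem 4).

The proofs rest on two fixed-horizon results that need no mixing. Theorem 1 extends the bounds of [16] to general Markov signals, a problem raised there. Theorem 2 is a quantitative central limit theorem for the error at one time. Its variance includes a term missing from [16].

Several of our tools are borrowed. Backward test functions come from [6, 16]. The decomposition into local errors comes from [10], and a form of it with a random population is used in [4]. The Laplace transform recursion is the classical one for critical branching [14]. The new work is to show that the interacting population follows this recursion down to polynomially small probabilities, uniformly in the step length, and to convert this into matching error bounds.

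Section 2 describes the model, and Section 3 gives the algorithm and the main theorems. Section 4 treats bounded intervals, Section 5 the number of particles, and Section 6 long intervals. Section 7 concludes. The letters $K$ and $c$ denote positive constants that may change from line to line. They never depend on $n$, on the step length or on the observations.

## 2 The Model and the Optimal Filters

### 2.1 The Micromovement Model with a Markov Signal

**Assumption 1** *The signal $X$ is a time-homogeneous Markov process with càdlàg paths in a Polish space, with semigroup $(P_t)$ and initial law $\pi_0$.*

**Assumption 2** *Given $X$, the observations $Y_1,\dots,Y_w$ are independent Poisson processes with intensities $\lambda_k(X_t,t)$. The $\lambda_k$ are measurable and positive, and $a=\sum_k\lambda_k\le\Lambda$ for a constant $\Lambda\geq1$.*

These assumptions contain the model of [16]. Only the long-time results use the next one.

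**Assumption 3** *The $\lambda_k$ do not depend on $t$ and are bounded away from zero. There are an invariant probability $\nu$ and $\kappa>0$ such that $\kappa\nu\le P_1(x,\cdot)\le\kappa^{-1}\nu$ for all $x$. At least one $\lambda_k$ is not $\nu$-almost surely constant.*

The mixing condition holds for irreducible finite-state chains, and for Brownian motion with drift reflected at two price limits. It fails for geometric Brownian motion.

We write $\mu f=\int f\,d\mu$, $\|f\|=\sup|f|$ and $\|\mu\|=\sup_{\|f\|\le1}|\mu f|$. The number of trades in $(s,t]$ is $N_{s,t}$. We say $f\in D(L)$ if $f$ is bounded and continuous and, for some bounded $Lf$, the process $f(X_t)-\int_0^tLf(X_r)dr$ is a martingale from every starting point.

### 2.2 The Filters

Put
$$M_{s,t}(X)=\exp\Big\{\sum_k\int_{(s,t]}\log\lambda_k(X_r,r)\,dY_k(r)-\int_s^t(a(X_r,r)-w)\,dr\Big\}.$$
The symbols $\mathbf E_x$ and $\mathbf E_\mu$ denote expectation over a signal path, with $Y$ frozen. The path starts from $x$ or $\mu$ at the left end of the interval concerned. Define
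$$S_{s,t}f(x)=\mathbf E_x[M_{s,t}f(X_t)],\qquad \Phi_{s,t}\mu=\frac{\mu S_{s,t}}{\mu S_{s,t}1}.$$
The unnormalized and normalized filters are $V_t=\pi_0S_{0,t}$ and $\pi_t=\Phi_{0,t}\pi_0$. Under the reference measure $Q$, the $Y_k$ are unit Poisson processes independent of $X$. The law of $Y$ on $[0,T]$ under the physical measure $P$ has density $V_T1$ with respect to its law under $Q$. We write $\mathbb E$ for expectation under $P$.

If $f\in D(L)$ and $(s,t]$ contains no trade, the product rule gives
$$S_{s,t}f=f+\int_s^tS_{s,r}A_rf\,dr,\qquad A_rf=Lf-(a(\cdot,r)-w)f.\tag{1}$$
For nonzero finite measures $V,V'$ we have
$$\Big|\frac{V'f}{V'1}-\frac{Vf}{V1}\Big|\le\frac{|(V'-V)f|+\|f\|\,|(V'-V)1|}{V1}.\tag{2}$$

## 3 The Branching Particle System

Fix $\delta\in(0,1]$ and call its multiples *grid times*. Start with $n$ independent particles of law $\pi_0$. Some such condition is needed, since weak convergence of the initial measure gives no rate. Let $m_t$ be the right-continuous number of particles.

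During the step $((j-1)\delta,j\delta]$ the particles $X^i$ move as independent copies of the signal. Let
$$M_j^i=M_{(j-1)\delta,j\delta}(X^i),\qquad \hat M_j=\frac1{m_{(j-1)\delta}}\sum_iM_j^i,\qquad\tilde M_j^i=M_j^i/\hat M_j.$$
At time $j\delta$, particle $i$ is replaced by
$$\xi_j^i=[\tilde M_j^i]+1\big\{U_j^i<\{\tilde M_j^i\}\big\}$$
children at its position. Here the $U_j^i$ are independent uniform variables, and $[x]$, $\{x\}$ are the integer and fractional parts. The conditional variance of $\xi_j^i$ is $F(\tilde M_j^i)$, where $F(x)=\{x\}(1-\{x\})$ is 1-Lipschitz. The process $m_t$ is a martingale with $m_t\ge1$, and it is absorbed at $1$.

For $j\delta\le t<(j+1)\delta$, the approximate filters of [16] are
$$V_t^n=\frac{\hat M_1\cdots\hat M_j}{n}\sum_{i=1}^{m_{j\delta}}M_{j\delta,t}(X^i)\,\delta_{X_t^i},\qquad\pi_t^n=\frac{V_t^n}{V_t^n1}.$$

Let $\mathcal G_t$ be generated by the signal, the observations and the particles up to time $t$. Let $\mathcal F_t=\mathcal G_t\vee\sigma(X,Y)$. We write $\mathbb E_s$ and $\|\cdot\|_{p,s}$ for the conditional expectation and $L^p$ norm given $\mathcal F_s$, and $\mathbb E^Y$ for expectation given $Y$. The construction gives
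$$\mathbb E_s[V_t^nf]=V_s^nS_{s,t}f,\qquad s\le t.\tag{3}$$

A *window* is an interval $[s,t]$ with $s$ a grid time. We cut it at the grid times into $s=r_0<\dots<r_J=t$ and number its steps from $s$. We write $M_j=M_{r_{j-1},r_j}$ and $S_j=S_{r_{j-1},r_j}$. If $t$ is not a grid time, all branching terms of the last step are understood to be zero.

For a probability $\mu$ and a bounded $f$, set
$$\mu_j=\Phi_{s,r_j}\mu,\qquad\bar\eta_j=\mu S_{s,r_j}1,\qquad z_j=\bar\eta_j/\bar\eta_{j-1},\qquad u_j=S_{r_j,t}f,$$
$$v_j(x)=\mathbf{Var}_x[M_ju_j(X_{r_j})],\tag{4}$$
$$\Gamma_{s,t}(\mu,f)=\sum_{j=1}^J\Big(\bar\eta_{j-1}^2\,\mu_{j-1}v_j+\bar\eta_j^2\,\mathbf E_{\mu_{j-1}}\big[F(M_j/z_j)\,u_j(X_{r_j})^2\big]\Big).\tag{5}$$
The two terms come from motion and from branching. The asymptotic standard deviations, which depend on $Y$ and $\delta$, are given by
$$\Sigma_t(f)^2=\mathrm{Var}_{\pi_0}(S_{0,t}f)+\Gamma_{0,t}(\pi_0,f),\qquad\sigma_t(f)=\Sigma_t(f-\pi_tf)/V_t1.$$
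Below, $\mathcal N$ is a standard normal variable independent of everything else.

**Theorem 1** *Under Assumptions 1 and 2, for $T>0$, $p\ge1$ and $f\in D(L)$,*
$$\mathbb E^Q\sup_{t\le T}|(V_t^n-V_t)f|^p\le Kn^{-p/2},\qquad\mathbb E\sup_{t\le T}|(\pi_t^n-\pi_t)f|\le Kn^{-1/2},$$
*where $K$ depends only on $T,p,w,\Lambda$ and $\|f\|+\|Lf\|$.*

**Theorem 2** *Under Assumptions 1 and 2, for each $T$ there is an almost surely finite $C(Y)$ with the following property. For all $n$, $\delta$, $t\le T$, measurable $f$ with $\|f\|\le1$, and $\varphi$ whose first three derivatives are bounded by one,*
$$\big|\mathbb E^Y\varphi\big(\sqrt n(\pi_t^n-\pi_t)f\big)-\mathbb E^Y\varphi(\sigma_t(f)\mathcal N)\big|\le C(Y)\,n^{-1/2}.$$
*The same holds for $V_t^n-V_t$ with $\Sigma_t(f)$.*

**Remark 1** In the version of [16] dated May 24, 2010, equation (35) treats the motion term as negligible. It is not. If $w=1$, $\lambda_1\equiv1$ and $X$ is Brownian motion, no branching occurs and the limiting variance is $\mathrm{Var}f(X_t)$. Equation (36) of [16] gives $\mathrm{Var}P_tf(X_0)$ instead.

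For the long-time results, put $\phi_j(\mu)=\mathbf E_\mu F(M_j/\mathbf E_\mu M_j)$ and, numbering the steps from time $0$,
$$\gamma=\delta^{-1}\lim_{j\to\infty}\mathbb E\,\phi_j(\pi_{(j-1)\delta}).\tag{6}$$
Under Assumption 3, Lemma 6 shows that the limit exists and that $c\le\gamma\le K$. It also shows that, as $\delta\to0$,
$$\gamma\to\lim_{t\to\infty}\mathbb E\,G(\pi_t),\qquad G(\mu)=\mu|a-\mu a|+\sum_k\mu\lambda_k\cdot\mu F(\lambda_k/\mu\lambda_k).\tag{7}$$

In the next two theorems $\delta=\delta_n\in(0,1]$ is an arbitrary sequence, and $f$ is bounded, measurable and not $\nu$-almost surely constant.

**Theorem 3** *Suppose that Assumptions 1–3 hold. Let $p\ge1$, $\theta>0$ and $T=\theta n/(\gamma\log n)$.*

*(a) If $\theta<4/p$, then for large $n$,*
$$cn^{-p/2}\le\sup_{t\le T}\mathbb E|(\pi_t^n-\pi_t)f|^p\le Kn^{-p/2}.$$

*(b) If $\theta\ge4/p$, then*
$$\mathbb E|(\pi_T^n-\pi_T)f|^p=n^{-2/\theta+o(1)}.$$

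*(c) If $f\in D(L)$, then for every $\theta>0$,*
$$\mathbb E\sup_{t\le T}|(\pi_t^n-\pi_t)f|^p=n^{-\min(p/2,\,2/\theta)+o(1)}.$$

Let $Z_\theta$ be the value at time $\theta$ of Feller's diffusion started at $1$, so that
$$\mathbb Ee^{-uZ_\theta}=\exp\Big\{-\frac u{1+\theta u/2}\Big\},\qquad P(Z_\theta=0)=e^{-2/\theta}.$$
Thus $Z_0=1$, and we set $Z_\infty=0$.

**Theorem 4** *Suppose that Assumptions 1–3 hold, that $T=T_n\to\infty$, and that $\gamma T/n\to\theta\in[0,\infty]$. Then $\sigma_T(f)$ and $1/\sigma_T(f)$ are tight, $m_T/n\Rightarrow Z_\theta$, and $P(m_T=1)\to e^{-2/\theta}$. For every real $x$,*
$$P\Big(m_T>1,\ \frac{\sqrt n(\pi_T^n-\pi_T)f}{\sigma_T(f)}\le x\Big)\to P\Big(Z_\theta>0,\ \frac{\mathcal N}{\sqrt{Z_\theta}}\le x\Big).$$
*The standardized error converges in law to $\mathcal N$ if $\theta=0$, and it is not tight if $\theta>0$.*

Each of the next three sections states its lemmas first and collects the proofs in a subsection.

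## 4 Convergence on Bounded Time Intervals

We work on a window $[s,t]$ of length at most $\tau$. The letter $B$ denotes a quantity $K^{1+N_{s,s+\tau}}$, where $K$ may depend on $\tau$ and $p$. Put
$$m=m_s,\qquad W_r=V_r^n/V_s^n1,\qquad \eta_j=\hat M_1\cdots\hat M_j,\qquad \ell_j=\delta+N_{r_{j-1},r_j}.$$
Then $W_s=\pi_s^n$ and $\sum_j\ell_j\le K+N_{s,t}$. Separating steps with and without a trade, and using $F(x)\le\min(|x-1|,1)$, we get
$$M_j\le K^{\ell_j},\quad|M_j-1|\le K^{1+\ell_j}\ell_j,\quad F(\tilde M_j^i)\le K\ell_j,\quad F(M_j/\mathbf E_\mu M_j)\le K\ell_j.\tag{8}$$
In particular $\eta_j,\bar\eta_j\le B$.

For bounded $\mathcal F_s$-measurable functions $u_0,\dots,u_J$, define $v_j$ by (4) and put
$$R=\sum_j\big(W_{r_j}u_j-W_{r_{j-1}}S_ju_j\big).$$
The $j$th summand equals
$$\frac{\eta_{j-1}}m\sum_i\big[M_j^iu_j(X_{r_j}^i)-S_ju_j(X_{r_{j-1}}^i)\big]+\frac{\eta_j}m\sum_i(\xi_j^i-\tilde M_j^i)\,u_j(X_{r_j}^i).$$
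In each step, reveal the paths one at a time and then the offspring numbers one at a time. This makes $R$ a sum of martingale differences bounded by $B\max_j\|u_j\|/m$. Its predictable quadratic variation $\langle R\rangle$ satisfies
$$m\langle R\rangle=\sum_j\eta_{j-1}W_{r_{j-1}}v_j+\sum_j\frac{\eta_j^2}m\sum_iF(\tilde M_j^i)\,u_j(X_{r_j}^i)^2.\tag{9}$$
For $u_j=S_{r_j,t}f$ we have $R=W_tf-\pi_s^nS_{s,t}f$.

**Lemma 1** *Suppose that $\|u_j\|\le1$ and $S_ju_j\le u_{j-1}$ for all $j$. For $p\ge1$ and $0\le l\le J$,*
$$\|m_t/m-1\|_{p,s}+\|R\|_{p,s}\le Bm^{-1/2},\qquad\sum_{j>l}S_{r_l,r_{j-1}}v_j\le B,\qquad\Big\|\sum_jW_{r_{j-1}}v_j\Big\|_{p,s}\le B.$$
*In particular,*
$$\|W_tf-\pi_s^nS_{s,t}f\|_{p,s}\le B\|f\|\,m^{-1/2}.\tag{10}$$

**Lemma 2** *Let $f\in D(L)$, $p\ge2$, $A\in\mathcal F_s$ and $e_r=W_r-\pi_sS_{s,r}$. With $B$ also depending on $\|f\|+\|Lf\|$,*
$$\mathbb E^Y\Big[1_A\sup_{s\le r\le s+\tau}|e_rf|^p\Big]\le B\Big(\mathbb E^Y[1_Am^{-p/2}]+\sup_{\|g\|\le1}\mathbb E^Y\big[1_A|(\pi_s^n-\pi_s)g|^p\big]\Big).$$

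**Lemma 3** *Let $\mu$ be an $\mathcal F_s$-measurable probability, $\|f\|\le1$ and $u_j=S_{r_j,t}f$. Then $\Gamma_{s,t}(\mu,f)\le B$, and*
$$\mathbb E_s\big|m\langle R\rangle-\Gamma_{s,t}(\mu,f)\big|+\mathbb E_s\Big|\frac1m\sum_{j,i}F(\tilde M_j^i)-\sum_j\phi_j(\mu_{j-1})\Big|\le B'(m^{-1/2}+\Delta).$$
*Here $B'=B\max(1,1/\bar\eta_J)^K$, and $\Delta$ is a finite convex combination of variables $|(\pi_s^n-\mu)g|$ with $\|g\|\le1$. The functions $g$ and their weights depend on the particles only through $\mu$.*

The last lemma is a standard form of Lindeberg's method; compare [2].

**Lemma 4** *Let $R$ be a finite sum of martingale differences bounded by $b$, let $v\ge0$ be a constant, and let $\varphi$ be as in Theorem 2. Then*
$$|\mathbb E\varphi(R)-\mathbb E\varphi(\sqrt v\,\mathcal N)|\le bv+b^2+\mathbb E|\langle R\rangle-v|.$$

### 4.1 Related Proofs for Bounded Time Intervals

We use two classical inequalities.

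- *Burkholder's inequality* [3, Theorem 21.1]. If the martingale differences of $R$ are bounded by $b$ and $p\ge2$, then $\|R\|_p\le K(\|\langle R\rangle\|_{p/2}^{1/2}+b)$.
- *The Garsia–Neveu lemma* [8, Chapter VI]. If $a_j\ge0$ is predictable for a filtration $(\mathcal H_j)$ and $\mathbb E[\sum_{j>l}a_j|\mathcal H_l]\le\mathbb E[\zeta|\mathcal H_l]$ for all $l$, then $\|\sum_ja_j\|_p\le p\|\zeta\|_p$.

**Proof of Lemma 1.** We may take $p\ge2$. Let $y_j=\|m_{r_j}-m\|_{p,s}$. The increments of $m_r$ are the sums $\sum_i(\xi_j^i-\tilde M_j^i)$, so Burkholder's inequality and (8) give
$$y_j^2\le K+K\sum_{l\le j}\ell_l(m+y_{l-1}).$$
Since $y\le1+y^2$, Gronwall's lemma yields $y_j^2\le Bm$.

Next put $d_j=u_{j-1}-S_ju_j\ge0$ and $\tilde u_j=u_j^2-2u_j$. By (8),
$$v_j\le S_j(u_j^2)+B\ell_j-(u_{j-1}-d_j)^2\le S_j(u_j^2)+B\ell_j-u_{j-1}^2+2d_j=S_j\tilde u_j-\tilde u_{j-1}+B\ell_j.$$
Apply $S_{r_l,r_{j-1}}$ and sum over $j>l$. The sum telescopes, which proves the second bound. By (3),
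$$\mathbb E_{r_l}\sum_{j>l}W_{r_{j-1}}v_j\le BW_{r_l}1\le B\,\mathbb E_{r_l}[m_t/m].$$
The Garsia–Neveu lemma now gives the third bound.

The second sum in (9) is at most $B\sum_j\ell_jm_{r_{j-1}}/m$. Hence $\|m\langle R\rangle\|_{p,s}\le B$, and Burkholder's inequality bounds $R$. ■

**Proof of Lemma 2.** Cut $[s,s+\tau]$ at the trade times into at most $N_{s,s+\tau}+1$ intervals, each closed on the left. By (1) and (3), the process
$$e_rf-\int_s^re_qA_qf\,dq$$
is a right-continuous martingale on each of them. By the inequalities of Doob and Minkowski, the left side of the lemma is at most $B\sup_{r,\|g\|\le1}\mathbb E^Y[1_A|e_rg|^p]$. Finally,
$$e_rg=(W_rg-\pi_s^nS_{s,r}g)+(\pi_s^n-\pi_s)S_{s,r}g,$$
and (10) applies to the first term. ■

**Proof of Theorem 1.** Take $s=0$ and $\tau=T$. Since the initial particles are independent, $\mathbb E^Y|(\pi_0^n-\pi_0)g|^p\le K\|g\|^pn^{-p/2}$. Lemma 2 gives
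$$\mathbb E^Y\sup_{t\le T}|(V_t^n-V_t)f|^p\le Bn^{-p/2},$$
and $\mathbb E^QB\le K$. This proves the first claim.

For the second, change measure with the density $V_T1$. Use (2) together with $V_T1\le BV_t1$, and apply the last display to $f$ and to $1$. ■

**Proof of Lemma 3.** The bound on $\Gamma$ follows from Lemma 1 and (8). Note that $\bar\eta_j$ and $z_j$ are at least $\bar\eta_J/B$.

Write $\zeta\prec\ell$ if $\|\zeta\|_{2,s}\le B'\ell(m^{-1/2}+\Delta)$ for some $\Delta$ of the stated form. Such estimates can be added. By (10) and (2),
$$(\pi_{r_j}^n-\mu_j)g\prec\|g\|$$
for every $g$ determined by $\mu,f,Y$. Also, by Lemma 1 and Chebyshev's inequality,
$$\mathbb E_s[1/m_{r_j}]\le2/m+P(m_{r_j}<m/2\,|\,\mathcal F_s)\le B/m.$$
The particles move independently during a step. Therefore any functional $H$ of the path in step $j$, determined by $\mu,f,Y$, satisfies
$$\frac1{m_{r_{j-1}}}\sum_iH(X^i)-\mathbf E_{\mu_{j-1}}H\prec\|H\|.\tag{11}$$
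Taking $H=M_j-1$ gives $\hat M_j-z_j\prec\ell_j$. Consequently
$$\max_j|\eta_j-\bar\eta_j|\le B\sum_j|\hat M_j-z_j|\prec1.\tag{12}$$

*Branching terms.* The Lipschitz property of $F$ gives
$$\frac1{m_{r_{j-1}}}\sum_i|F(\tilde M_j^i)-F(M_j^i/z_j)|\le|1-\hat M_j/z_j|\prec\ell_j.$$
Combining this with (11) and (8),
$$\frac1{m_{r_{j-1}}}\sum_iF(\tilde M_j^i)u_j(X_{r_j}^i)^2-\mathbf E_{\mu_{j-1}}[F(M_j/z_j)u_j(X_{r_j})^2]\prec\ell_j.$$
Both terms on the left are bounded by $B\ell_j$. Moreover $\eta_j^2m_{r_{j-1}}/m-\bar\eta_j^2\prec1$, by (12) and Lemma 1. Summing over $j$ compares the second terms of (9) and (5). Replacing $u_j$, $\eta_j$ and $\bar\eta_j$ by $1$ in this argument gives the assertion about $\sum_{j,i}F(\tilde M_j^i)$.

*Motion terms.* By (12), Lemma 1 and the Cauchy–Schwarz inequality, we may replace $\eta_{j-1}$ by $\bar\eta_{j-1}$ in the first sum of (9). Define
$$u_l'=\sum_{j>l}\bar\eta_{j-1}S_{r_l,r_{j-1}}v_j.$$
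Then $0\le u_l'\le B$ and $u_{l-1}'-S_lu_l'=\bar\eta_{l-1}v_l\ge0$. So Lemma 1 applies, after scaling, to the martingale sum $R'$ built from $(u_l')$. Telescoping gives
$$\sum_j\bar\eta_{j-1}W_{r_{j-1}}v_j-\sum_j\bar\eta_{j-1}^2\mu_{j-1}v_j=R'+(\pi_s^n-\mu)u_0'\prec1.\qquad■$$

**Proof of Lemma 4.** Let $R_i$ be the partial sums and $q_i=\langle R\rangle_i$. The last index $\iota$ with $q_\iota\le v$ is a stopping time. Put $\Psi(x,r)=\mathbb E\varphi(x+\sqrt r\,\mathcal N)$.

For $i\le\iota$, expand $\Psi(\cdot,v-q_i)$ to second order at $R_{i-1}$. Compare the $i$th difference with a normal variable of the same conditional variance. This shows that the conditional mean of $\Psi(R_i,v-q_i)-\Psi(R_{i-1},v-q_{i-1})$ is at most $b(q_i-q_{i-1})$ in absolute value. Hence
$$|\mathbb E\Psi(R_\iota,v-q_\iota)-\Psi(0,v)|\le bv.$$
Two first-order expansions give
$$|\mathbb E\Psi(R_\iota,v-q_\iota)-\mathbb E\varphi(R)|\le\tfrac12\mathbb E(v-q_\iota)+\tfrac12\mathbb E(\langle R\rangle-q_\iota).$$
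Both $v-q_\iota$ and $\langle R\rangle-q_\iota$ are at most $b^2+|\langle R\rangle-v|$. ■

**Proof of Theorem 2.** On the window $[0,t]$,
$$(V_t^n-V_t)f=(\pi_0^n-\pi_0)S_{0,t}f+R.$$
The first term contributes $n$ further martingale differences, of total variance $\mathrm{Var}_{\pi_0}(S_{0,t}f)/n$. Use Lemma 3 with $\mu=\pi_0$, for which $\mathbb E^Y\Delta\le n^{-1/2}$. Then use Lemma 4 with $b=Bn^{-1/2}$. Since $V_t1\ge V_T1/B$, this proves the claim for $V^n$.

With $\bar f=f-\pi_tf$, we have
$$(\pi_t^n-\pi_t)f-\frac{(V_t^n-V_t)\bar f}{V_t1}=(\pi_t^n-\pi_t)f\cdot\Big(1-\frac{V_t^n1}{V_t1}\Big).$$
By (10), (2) and the Cauchy–Schwarz inequality, the conditional $L^1$ norm of the right side is at most $C(Y)/n$. The claim for $\pi^n$ follows. ■

## 5 The Number of Particles

From now on Assumptions 1–3 hold. Then $M_j\ge K^{-\ell_j}$, so $B'$ is itself of the form $B$. Given $\mathcal G_s$ and $X$, the numbers of trades in disjoint later intervals are independent Poisson variables with rates at most $\Lambda$. In particular $\mathbb E[B|\mathcal G_s]\le K$. Let $h=\delta\lceil2/\delta\rceil\in[2,3)$.

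**Lemma 5** *There is $\rho\in(0,1)$ with the following property. Let $\beta_{s,t}$ be $\rho$ raised to the number of trade-free intervals $(s+l-1,s+l]\subset(s,t]$, $l\ge1$. Then*
$$\sup S_{s,t}1\le K^{1+N_{s,s+1}}\inf S_{s,t}1,\qquad\|\Phi_{s,t}\mu-\Phi_{s,t}\mu'\|\le2\beta_{s,t}.$$
*For fixed $C\ge1$ and $\tau$, and for $s\le s'\le\min(s+3,t)$,*
$$\mathbb E[C^{N_{s,s+\tau}}\beta_{s',t}\,|\,\mathcal G_s]\le Ke^{-c(t-s)}.$$

**Lemma 6** *Let $s$ be a grid time.*

*(a) For $0\le t-s\le\tau$ and $p\ge1$, $\mathbb E[|m_t-m_s|^p|\mathcal G_s]\le Km_s^{p/2}$.*

*(b) On $\{m_s\ge2\}$, $\mathbb E[(m_{s+h}-m_s)^2|\mathcal G_s]\ge cm_s$.*

*(c) The limit (6) exists and $c\le\gamma\le K$. There is $K_0$, independent of $\tau$, such that for grid times $t\in[s,s+\tau]$,*
$$\big|\mathbb E[(m_t-m_s)^2|\mathcal G_s]-\gamma(t-s)m_s\big|\le K_0m_s+K_\tau m_s^{1/2}.$$

*(d) The convergence (7) holds.*

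**Lemma 7** *For a grid time $s$ and $t\ge s+3$,*
$$P(m_t>1|\mathcal G_s)\le K\sqrt{m_s/(t-s)}.$$

The key estimate is the following comparison with Feller's diffusion. Its additive error is smaller than any power of $n$.

**Lemma 8** *Fix $\epsilon,\alpha\in(0,1)$ and $A>0$. For all large $n$, uniformly in $\delta$, $0\le u\le n^{-\alpha}$ and $\sqrt n\le t\le n^2$,*
$$(1-\epsilon)\mathcal L_--n^{-A}\le\mathbb Ee^{-um_t}\le(1+\epsilon)\mathcal L_++n^{-A},\qquad\mathcal L_\pm=\exp\Big\{-\frac{nu}{1+(1\pm\epsilon)\gamma tu/2}\Big\}.$$

**Lemma 9** *Let $cn/\log n\le T\le Kn$, $\omega=2n/(\gamma T)$ and $\alpha\in(0,1)$. Then*
$$P(m_T=1)=e^{-(1+o(1))\omega},\qquad P\Big(\min_{t\le T}m_t\le n^\alpha\Big)\le Ke^{-(1+o(1))\omega}.$$

### 5.1 Related Proofs for the Number of Particles

**Proof of Lemma 5.** Assumption 3 gives
$$K^{-1-N_{r,r+1}}\nu\le S_{r,r+1}(x,\cdot)\le K^{1+N_{r,r+1}}\nu.$$
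This proves the first bound when $t\ge s+1$. For $t<s+1$ it follows from the bounds on $M_{s,t}$.

The kernel $x\mapsto\Phi_{s,t}\delta_x$ is a product of the Markov kernels
$$S_{r,r'}(x,dy)\,S_{r',t}1(y)/S_{r,t}1(x).$$
On a trade-free unit interval, such a kernel dominates $K^{-2}$ times a probability that does not depend on $x$. It therefore contracts total variation by $\rho=1-K^{-2}$. Since $\Phi_{s,t}\mu$ is a mixture of the measures $\Phi_{s,t}\delta_x$, the second bound follows.

Given $\mathcal G_s$ and $X$, the unit intervals are trade-free independently, each with probability at least $e^{-\Lambda}$. Hence
$$\mathbb E[\beta_{s',t}^2|\mathcal G_s]\le\big(1-(1-\rho)e^{-\Lambda}\big)^{[t-s']}.$$
The Cauchy–Schwarz inequality finishes the proof. ■

**Proof of Lemma 6.** Part (a) follows from Lemma 1. For grid times $t$ we shall use
$$\mathbb E_s(m_t-m_s)^2=\mathbb E_s\sum_{j,i}F(\tilde M_j^i).\tag{13}$$

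(b) Let $t=s+h$ and work on $\{N_{s,t}\le1\}$. There $\tilde M_j^i\ge K^{-\ell_j}\ge c$. We have $F(x)\ge x(1-x)^+$, and the $\tilde M_j^i$ average to one. So for any disjoint pairs $(i,i')$ of particles alive in step $j$,
$$\sum_iF(\tilde M_j^i)\ge c\sum_i|\tilde M_j^i-1|\ge c\sum_{(i,i')}|\log M_j^i-\log M_j^{i'}|.\tag{14}$$

Form $[m_s/2]$ pairs at time $s$. Give each particle, in advance, an independent signal path $\tilde X^i$ on $[s,t]$ and independent uniform variables $U_j^i$. These are used by its line of first children for as long as the line survives.

The line survives if $U_j^i<K^{-\ell_j}$ for all $j$. Since $\sum_j\ell_j\le4$, the event that this holds for both members of a pair has probability at least $c$. Given $\mathcal F_s$, it is independent of the paths. Thus (13), (14) and the triangle inequality give
$$\mathbb E_s(m_t-m_s)^2\ge c\sum_{(i,i')}\mathbb E_s\big|\log M_{s,t}(\tilde X^i)-\log M_{s,t}(\tilde X^{i'})\big|.$$

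Choose $k$ with $\lambda_k$ not $\nu$-almost surely constant. If there is no trade, the difference of logarithms equals
$$D=\int_s^t\big(a(\tilde X_r^{i'})-a(\tilde X_r^i)\big)dr.$$
If there is a single trade, at level $k$ and time $r$, it equals $D+D_r$, where $D_r=\log\lambda_k(\tilde X_r^i)-\log\lambda_k(\tilde X_r^{i'})$.

Given $\mathcal G_s$, the paths are independent of $Y$. The first case has probability at least $c$, and the second has density at least $c$ in $r$. So, conditionally on $\mathcal G_s$, each pair contributes at least
$$c\int_{s+1}^{s+2}\mathbb E\big(|D|+|D+D_r|\big)dr\ge c\kappa^2\iint|\log\lambda_k(x)-\log\lambda_k(y)|\,\nu(dx)\nu(dy)>0.$$

(c) By (8) and the Lipschitz property of $F$,
$$0\le\phi_j\le K\ell_j,\qquad|\phi_j(\mu)-\phi_j(\mu')|\le K^{1+\ell_j}\ell_j\|\mu-\mu'\|.$$
Also $\mathbb E[K^{\ell_j}\ell_j|\mathcal G_{(j-1)\delta}]\le K'\delta$. Define
$$H_j(x,\mu)=\mathbb E[\phi_j(\Phi_{0,(j-1)\delta}\mu)\,|\,X_0=x].$$
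Then $0\le H_j\le K\delta$. By Lemma 5, $|H_j(x,\mu)-H_j(x,\mu')|\le K\delta e^{-cj\delta}$. For $l<j$, the Markov property gives
$$H_j(x,\mu)=\mathbb E[H_{j-l}(X_{l\delta},\Phi_{0,l\delta}\mu)\,|\,X_0=x].$$
In particular, the closed convex hulls of the ranges of the $H_j$ decrease.

Take $l=[j/2]$, replace $\Phi_{0,l\delta}\mu$ by $\nu$, and use $\|P_r(x,\cdot)-\nu\|\le Ke^{-cr}$. This shows that the $j$th hull has length at most $K\delta e^{-cj\delta}$. So the limit (6) exists, $\gamma\le K$, and
$$|H_j-\gamma\delta|\le K\delta e^{-cj\delta}.$$

Now apply Lemma 3 with $\mu=\pi_s^n$, so that $\Delta=0$. Together with (13), it gives
$$\mathbb E[(m_t-m_s)^2|\mathcal G_s]=m_s\sum_{j\le J}H_j(X_s,\pi_s^n)+O(K_\tau m_s^{1/2}).$$
Summing the estimate for $H_j$ proves the displayed inequality in (c).

Finally, (b) and the orthogonality of martingale increments give $\mathbb E(m_{lh}-n)^2\ge cl(n-1)$. Compare this with the inequality just proved. Letting $n\to\infty$ and then $l\to\infty$ gives $\gamma\ge c/3$.

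(d) Put $\bar H(\mu)=\int H_1(x,\mu)\mu(dx)$, so that $\mathbb E\phi_j(\pi_{(j-1)\delta})=\mathbb E\bar H(\pi_{(j-1)\delta})$. Separate the cases of no trade, one trade and several trades; the last has probability $O(\delta^2)$. Since $F(1+x)=|x|+O(x^2)$ and $F$ is Lipschitz,
$$|\bar H(\mu)/\delta-G(\mu)|\le K(\delta+\varrho(\mu)),\qquad\varrho(\mu)=\sum_k\frac1\delta\int_0^\delta\mathbf E_\mu|\lambda_k(X_r)-\lambda_k(X_0)|\,dr.$$
The function $G$ is bounded and Lipschitz in total variation. So the argument of (c) shows that $\mathbb EG(\pi_t)$ converges as $t\to\infty$. Also $\mathbb E\varrho(\pi_t)=\varrho(\pi_0P_t)\to\varrho(\nu)$.

It remains to see that $\varrho(\nu)\to0$ as $\delta\to0$. Approximate $\lambda_k$ in $L^1(\nu)$ by bounded continuous functions, and use invariance and right-continuity. ■

**Proof of Lemma 7.** Let $\chi_l=m_{s+lh}$. Condition on $\mathcal G_{s+lh}$, and suppose that $x=\chi_l\ge2$. Put $d=\chi_{l+1}-x$, so that $\mathbb Ed=0$. By Hölder's inequality and Lemma 6(a),(b),
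$$(\mathbb E|d|)^2\ge(\mathbb Ed^2)^3/\mathbb Ed^4\ge cx.$$
By the Cauchy–Schwarz inequality, $(\mathbb E|d|)^2\le4x\,\mathbb E(\sqrt{x+d}-\sqrt x)^2$. Therefore
$$\mathbb E\sqrt{x+d}=\sqrt x-\frac{\mathbb E(\sqrt{x+d}-\sqrt x)^2}{2\sqrt x}\le\sqrt x-\frac c{\sqrt x}.$$

Now condition on $\mathcal G_s$ only. Summing the last inequality gives
$$c\sum_l\mathbb E[\chi_l^{-1/2};\chi_l>1]\le\sqrt{\chi_0}.$$
The probabilities $p_l=P(\chi_l>1)$ decrease, and by Cauchy–Schwarz,
$$p_l^2\le\mathbb E\sqrt{\chi_l}\cdot\mathbb E[\chi_l^{-1/2};\chi_l>1]\le\sqrt{\chi_0}\;\mathbb E[\chi_l^{-1/2};\chi_l>1].$$
Hence $c\,l\,p_l^2\le\chi_0$. ■

**Proof of Lemma 8.** Choose a grid time $\tau\ge1$, bounded uniformly in $\delta$, with $K_0\le\epsilon\gamma\tau/8$. Condition on $\mathcal G_s$, and put $x=m_s$ and $d=m_{s+\tau}-x$. By Lemma 6(c),
$$|\mathbb Ed^2-\gamma\tau x|\le\epsilon\gamma\tau x/4+K.$$
Set $b_\pm=(1\pm\epsilon/2)\gamma\tau/2$ and $u_\pm=u/(1+b_\pm u)$. We claim that, for large $n$,
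$$e^{-Ku^2}e^{-u_-x}-n^{-A-3}\le\mathbb Ee^{-u(x+d)}\le e^{Ku^2}e^{-u_+x}+n^{-A-3}.\tag{15}$$

First suppose that $ux\le n^{\alpha/2}$, so that $u^2x\le n^{-\alpha/2}$. The event $\{|ud|>1\}$ contributes at most its probability, because $x+d\geq0$. By Lemma 6(a) this probability is at most $K(u^2x)^{p/2}\le n^{-A-3}$, if $p$ is large. For the complement, Taylor's formula gives
$$\log\mathbb E[e^{-ud};|ud|\le1]=\tfrac12u^2\mathbb Ed^2+O\big((u^2x)^{3/2}\big).$$
This is within $\epsilon\gamma\tau u^2x/8+Ku^2+o(u^2x)$ of $\gamma\tau u^2x/2$. On the other hand,
$$(u-u_\pm)x=\gamma\tau u^2x/2\pm\epsilon\gamma\tau u^2x/4+o(u^2x).$$
This proves (15) in the first case.

Now suppose that $ux>n^{\alpha/2}$. Then $x>n^\alpha$ and $u_\pm\ge u/2$. Also
$$\mathbb Ee^{-u(x+d)}\le e^{-ux/2}+P(|d|>x/2).$$
By Lemma 6(a), this quantity and $e^{-u_\pm x}$ are smaller than any power of $1/n$. So (15) holds again.

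Iterate (15) backwards over $l\le n^2+1$ intervals of length $\tau$. The successive parameters are $u/(1+ib_\pm u)$, and the sum of their squares is at most $u^2+u/b_\pm=o(1)$. This gives the lemma at time $l\tau$, with $\epsilon/2$ in the definition of $\mathcal L_\pm$.

By Jensen's inequality $\mathbb Ee^{-um_t}$ is nondecreasing in $t$. For general $t\ge\sqrt n$, it is therefore enough to round $t$ up and down to multiples of $\tau$. ■

**Proof of Lemma 9.** Suppose that $t/T\to b\in(0,1]$. Since $tn^{-\alpha}\to\infty$ and $c\le\omega\le K\log n$, Lemma 8 gives
$$\mathbb E\exp(-n^{-\alpha}m_t)=e^{-(1+o(1))\omega/b}.\tag{16}$$
Doob's inequality for the submartingale $\exp(-n^{-\alpha}m_t)$ proves the second assertion.

With $u=n^{-1/2}$ we have $P(m_T=1)\le e^u\mathbb Ee^{-um_T}$. This gives the upper bound in the first assertion.

For the lower bound, take grid times $s$ with $s/T\to b<1$. Then
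$$P(m_s\le n^{2/3})\ge\mathbb Ee^{-um_s}-e^{-n^{1/6}}.$$
On the event $\{m_s\le n^{2/3}\}$, Lemma 7 gives $P(m_T=1|\mathcal G_s)\ge1-o(1)$. Apply (16) and let $b\uparrow1$. ■

## 6 Convergence and Fluctuations on Long Time Intervals

The error is controlled at all times by the current number of particles.

**Lemma 10** *Let $p\ge1$.*

*(a) For $\|f\|\le1$ and all $t$,*
$$\mathbb E|(\pi_t^n-\pi_t)f|^p\le K\,\mathbb Em_t^{-p/2}.$$

*(b) There are functions $\Xi_t$ of $Y$, with every moment bounded uniformly in $t$ and $\delta$, such that*
$$\mathbb E^Y\big[\sqrt{m_t}\,|(\pi_t^n-\pi_t)g|\big]\le\Xi_t\|g\|$$
*for all bounded $g$. The function $g$ may depend on $Y$.*

*(c) For $f\in D(L)$, $p\geq2$ and all $T,y>0$,*
$$\mathbb E\Big[\sup_{t\le T}|(\pi_t^n-\pi_t)f|^p;\ \min_{t\le T}m_t\ge y\Big]\le K(1+T)\,y^{-p/2}.$$

Combining this lemma with Section 5 gives Theorem 3. For Theorem 4 we show that the error is produced, up to a small remainder, in a last window of bounded length. On that window the population is nearly constant.

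### 6.1 Related Proofs for Long Time Intervals

**Proof of Lemma 10.** Let $s_l=\min(lh,t)$, with $l$ running until $s_l=t$, and let $\|f\|\le1$. Then $(\pi_t^n-\pi_t)f=\sum_{l\ge0}\Theta_l$, where
$$\Theta_l=(\Phi_{s_l,t}\mu-\Phi_{s_l,t}\mu')f,\qquad\mu=\pi_{s_l}^n,\quad\mu'=\Phi_{s_{l-1},s_l}\pi_{s_{l-1}}^n.$$
For $l=0$ we take $\mu'=\pi_0$ and $s_{-1}=0$, and we condition on $Y$ alone in place of $\mathcal F_{s_{-1}}$.

Put $H=S_{s_l,t}1$ and $\psi=S_{s_l,t}f-(\Phi_{s_l,t}\mu'f)H$. Then
$$\Theta_l=(\mu-\mu')\psi/\mu H,\qquad|\psi|\le2\beta_{s_l,t}H.$$
By Lemma 5, (10) and (2),
$$\|\Theta_l\|_{p,s_{l-1}}\le\zeta_l\,m_{s_{l-1}}^{-1/2},\qquad\zeta_l=K^{1+N_{s_{l-1},s_{l-1}+4}}\,\beta_{s_l,t}.\tag{17}$$
Lemma 5 also gives, for every $q\ge1$,
$$\mathbb E[\zeta_l^q|\mathcal G_{s_{l-1}}]\le Ke^{-c(t-s_{l-1})}.\tag{18}$$

(a) Jensen's inequality gives $\mathbb Em_{s_{l-1}}^{-p/2}\le\mathbb Em_t^{-p/2}$. Combine this with (17), (18) and Minkowski's inequality.

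(b) Put $\Xi_t=\sum_l\zeta_l$, whose moments are bounded by (18). Since $\mathbb E^Y[m_t/m_{s_{l-1}}]=1$, the Cauchy–Schwarz inequality and (17) give $\mathbb E^Y[\sqrt{m_t}|\Theta_l|]\le\zeta_l$.

(c) Let $s\le T$ be a multiple of $h$, and put $A=\{\min_{r\le s}m_r\ge y\}$. By (17),
$$\mathbb E^Y\big[1_A|(\pi_s^n-\pi_s)g|^p\big]\le\Xi_s^p\,y^{-p/2}\qquad(\|g\|\le1).$$
Lemma 2 and (2) then bound the contribution of $[s,s+h]$ by $\mathbb E[B(1+\Xi_s^p)]\,y^{-p/2}\le Ky^{-p/2}$. Sum over $s$. ■

We record the effect of a collapse. Take a grid time $s\in[T-2,T-1]$. On $\{m_s=1\}$ we have $\pi_T^n=\delta_{X_T^1}$, and the law of $X_T^1$ given $\mathcal F_s$ dominates $\kappa\nu$. Since $f$ is not $\nu$-almost surely constant, $\nu(|f-y|\ge c)\ge c$ for all real $y$. As $\pi_Tf$ is $\mathcal F_s$-measurable,
$$P\big(|(\pi_T^n-\pi_T)f|\ge c\big)\ge c\,P(m_s=1).\tag{19}$$

**Proof of Theorem 4.** Assume $\|f\|\le1$. Write $\bar f=f-\pi_Tf$, $\mathcal E=(\pi_T^n-\pi_T)f$ and $\sigma=\sigma_T(f)$.

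*Step 1: the population.* If $\theta=0$, Lemma 6(a) and orthogonality give $\mathrm{Var}\,m_T\le Kn(1+T)=o(n^2)$. If $\theta=\infty$, use Lemma 7. If $0<\theta<\infty$, use Lemma 8 with $u$ proportional to $1/n$, together with Lemma 9. In all cases,
$$m_T/n\Rightarrow Z_\theta,\qquad P(m_T=1)\to P(Z_\theta=0).\tag{20}$$

*Step 2: the variance.* Use the times $s_l$ of the previous proof with $t=T$, and put $g_l=S_{s_l,T}\bar f/\pi_{s_l}S_{s_l,T}1$. Splitting the sum (5) gives
$$\sigma^2=\mathrm{Var}_{\pi_0}(g_0)+\sum_{l\ge1}\frac{\Gamma_{s_{l-1},s_l}(\pi_{s_{l-1}},g_l)}{(\pi_{s_{l-1}}S_{s_{l-1},s_l}1)^2}.$$
By Lemmas 3 and 5, the $l$th term is at most $\zeta_l^2$, after enlarging $K$ in (17). Hence $\mathbb E\sigma^2\le K$. Moreover, for a multiple $s\le T$ of $h$, the quantity $\sigma_{[s]}^2=\Gamma_{s,T}(\pi_s,\bar f)/(\pi_sS_{s,T}1)^2$ satisfies
$$\mathbb E|\sigma^2-\sigma_{[s]}^2|\le Ke^{-c(T-s)}.\tag{21}$$

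For a lower bound, use a window $[s,T]$ of length between $1$ and $2$. On it, $B^{-1}\nu\le S_{s,T}(x,\cdot)\le B\nu$ for all $x$. By orthogonality,
$$\mathbf{Var}_x[M_{s,T}\bar f(X_T)]=\sum_j\mathbf E_x[M_{s,r_{j-1}}^2v_j(X_{r_{j-1}})]\le B\sum_jS_{s,r_{j-1}}v_j(x).$$
Integrated against $\pi_s$, the right side is at most $B\sigma^2$.

Every real variable $\zeta$ satisfies $\mathrm{Var}\,\zeta\ge\min(\mathbb E\zeta^+,\mathbb E\zeta^-)^2$. Here
$$S_{s,T}\bar f^{\pm}(x)\ge B^{-1}\pi_T\bar f^\pm=\tfrac12B^{-1}\pi_T|\bar f|\ge B^{-2}\inf_y\nu|f-y|.$$
So $\sigma\ge c/B$, and $1/\sigma$ is tight.

*Step 3: the last window.* Fix $\tau\ge1$ and $\epsilon>0$. Let $s$ be a multiple of $h$ with $\tau\le T-s\le\tau+3$. Put
$$A=\{m_s\ge\epsilon n\},\qquad\bar\eta=\pi_sS_{s,T}1,\qquad g=S_{s,T}\bar f/\bar\eta,\qquad R=W_T\bar f-\pi_s^nS_{s,T}\bar f.$$
Then $\pi_sg=0$ and
$$\mathcal E=\frac{\bar\eta}{W_T1}\Big(\frac R{\bar\eta}+\pi_s^ng\Big).$$
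By Lemmas 10(b) and 5,
$$\mathbb E\big[\sqrt{m_s}\,|\pi_s^ng|\big]\le\mathbb E[\Xi_s\|g\|]\le Ke^{-c\tau},$$
with constants independent of $\tau$ and $\epsilon$.

Lemma 10(b) also gives $\mathbb E^Y[1_A|(\pi_s^n-\pi_s)g'|]\le\Xi_s(\epsilon n)^{-1/2}$ whenever $\|g'\|\le1$. Together with Lemma 1, this shows that $W_T1/\bar\eta$ and $m_T/m_s$ tend to one in probability on $A$. By (10), $\sqrt{m_s}R/\bar\eta$ is bounded in $L^2$.

The same estimate gives $\mathbb E^Y[1_A\Delta]\le\Xi_s(\epsilon n)^{-1/2}$ in Lemma 3 with $\mu=\pi_s$. We can therefore apply Lemma 4 under $\mathbb E_s$ to $\sqrt{m_s}R/\bar\eta$, with $b=Bm_s^{-1/2}$ and $v=\sigma_{[s]}^2$.

Let $\varphi$ and its first three derivatives be bounded by one; $\varphi$ may depend on $Y$ and $n$. The preceding estimates and (21) yield
$$\limsup_n\mathbb E\Big[1_A\big|\mathbb E_s\varphi(\sqrt{m_T}\,\mathcal E)-\mathbb E^Y\varphi(\sigma\mathcal N)\big|\Big]\le Ke^{-c\tau}.\tag{22}$$

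*Step 4: conclusion.* Let $\psi$ be bounded and Lipschitz, and vanish on $[0,\epsilon]$. The variable $\psi(m_s/n)$ is $\mathcal F_s$-measurable and vanishes off $A$. By Lemma 6(a), $\mathbb E|\psi(m_T/n)-\psi(m_s/n)|\to0$.

Let $\varphi_0$ be bounded, with three bounded derivatives. Use (22) with a multiple of $\varphi_0(\cdot/\max(\sigma,\epsilon'))$. Let $\tau\to\infty$ and then $\epsilon'\to0$, using the tightness of $1/\sigma$. This gives
$$\mathbb E\big[\psi(m_T/n)\,\varphi_0(\sqrt{m_T}\,\mathcal E/\sigma)\big]\to\mathbb E\psi(Z_\theta)\,\mathbb E\varphi_0(\mathcal N).$$
By (20),
$$\lim_{\epsilon\to0}\limsup_nP(1<m_T\le\epsilon n)=0.$$
So the law of $(m_T/n,\sqrt{m_T}\,\mathcal E/\sigma)$ restricted to $\{m_T>1\}$ converges weakly to that of $(Z_\theta,\mathcal N)$ restricted to $\{Z_\theta>0\}$. The stated limit follows by the continuous mapping theorem.

If $\theta>0$, then (19), (20) at time $s\in[T-2,T-1]$, and the tightness of $\sigma$ show that $\sqrt n\,\mathcal E/\sigma$ is not tight. ■

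**Proof of Theorem 3.** Since $T=o(n)$, Theorem 4 gives
$$\mathbb E|(\pi_T^n-\pi_T)f|^p\ge cn^{-p/2}.$$
In Lemma 9 we have $\omega=(2/\theta)\log n$. So (19) gives
$$\mathbb E|(\pi_T^n-\pi_T)f|^p\ge n^{-2/\theta+o(1)}.$$
These two inequalities contain all the lower bounds.

(a) By Lemma 10(a) and Jensen's inequality, it suffices to bound $\mathbb E(n/m_T)^{p/2}$. Choose $\epsilon\in(0,1)$ with
$$\frac{2(1-\epsilon)}{(1+\epsilon)\theta}\ge\frac p2.$$
For $1\le x\le\sqrt n$, apply Lemma 8 with $u=x/n$. The exponent in $\mathcal L_+$ has absolute value
$$\Big(\frac1x+\frac{(1+\epsilon)\theta}{2\log n}\Big)^{-1}\ge\min\Big(\epsilon x,\ \frac p2\log n\Big).$$
Hence
$$P(m_T\le n/x)\le e\,\mathbb Ee^{-xm_T/n}\le K(e^{-\epsilon x}+n^{-p/2}).$$
For $\sqrt n\le x\le n$, monotonicity bounds this probability by $Kn^{-p/2}$. Since $m_T\ge1$,
$$\mathbb E(n/m_T)^{p/2}\le1+\frac p2\int_1^nx^{p/2-1}P(m_T\le n/x)\,dx\le K.$$

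(b) For $\alpha<1$, Lemma 9 gives
$$\mathbb Em_T^{-p/2}\le n^{-\alpha p/2}+n^{-2/\theta+o(1)}.$$
Apply Lemma 10(a) and let $\alpha\uparrow1$.

(c) Split according to whether $\min_{t\le T}m_t\le n^\alpha$. For $q\ge\max(p,2)$, Lemmas 9 and 10(c) and Hölder's inequality give
$$\mathbb E\sup_{t\le T}|(\pi_t^n-\pi_t)f|^p\le n^{-2/\theta+o(1)}+\big(K(1+T)\,n^{-\alpha q/2}\big)^{p/q}.$$
Since $T\le n$ for large $n$, it remains to take $q$ large and $\alpha$ close to one. ■

## 7 Conclusions

On a fixed interval, the branching particle filter for the FM model converges at rate $n^{-1/2}$ for every càdlàg Markov signal with bounded positive intensities. Under Assumption 3 we have found how long this lasts. To leading order, $(p\gamma/4)\,T\log T$ initial particles are necessary and sufficient for the $L^p$ rate up to time $T$. The central limit theorem holds exactly when $n/T\to\infty$. Both thresholds come from the collapse of the population, whose probability is $\exp\{-(1+o(1))\,2n/(\gamma T)\}$ in the range of Lemma 9.

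Two questions remain. The long-time theorems do not cover signals without two-sided mixing, such as geometric Brownian motion. Our central limit theorems concern one time and one test function, and a functional version for general Markov signals would require a tightness argument.

## References

[1] J. Bérard, P. Del Moral and A. Doucet (2014). A lognormal central limit theorem for particle approximations of normalizing constants. *Electron. J. Probab.* **19**, no. 94.

[2] E. Bolthausen (1982). Exact convergence rates in some martingale central limit theorems. *Ann. Probab.* **10**, 672–688.

[3] D. L. Burkholder (1973). Distribution function inequalities for martingales. *Ann. Probab.* **1**, 19–42.

[4] A. M. G. Cox, E. Horton and D. Villemonais (2025). Linear and uniform in time bound for the binary branching model with Moran type interactions. arXiv:2501.18208.

[5] D. Crisan, P. Del Moral and T. Lyons (1999). Discrete filtering using branching and interacting particle systems. *Markov Process. Related Fields* **5**, 293–318.

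[6] D. Crisan, J. Gaines and T. Lyons (1998). Convergence of a branching particle method to the solution of the Zakai equation. *SIAM J. Appl. Math.* **58**, 1568–1590.

[7] D. Crisan and J. Xiong (2007). A central limit type theorem for a class of particle filters. *Commun. Stoch. Anal.* **1**, 103–122.

[8] C. Dellacherie and P.-A. Meyer (1982). *Probabilities and Potential B*. North-Holland, Amsterdam.

[9] P. Del Moral, M. Gerber and A. Jasra (2026). A Lyapunov approach to uniform-in-time estimates for Feynman–Kac particle models. arXiv:2612.36283.

[10] P. Del Moral and A. Guionnet (2001). On the stability of interacting processes with applications to filtering and genetic algorithms. *Ann. Inst. H. Poincaré Probab. Statist.* **37**, 155–194.

[11] P. Del Moral and L. Miclo (2000). Branching and interacting particle systems approximations of Feynman–Kac formulae with applications to non-linear filtering. *Séminaire de Probabilités XXXIV*, 1–145. Springer, Berlin.

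[12] P. Del Moral and S. Tindel (2005). A Berry–Esseen theorem for Feynman–Kac and interacting particle models. *Ann. Appl. Probab.* **15**, 941–962.

[13] R. Douc and E. Moulines (2008). Limit theorems for weighted samples with applications to sequential Monte Carlo methods. *Ann. Statist.* **36**, 2344–2376.

[14] W. Feller (1951). Diffusion processes in genetics. *Proc. Second Berkeley Symp. Math. Statist. Probab.*, 227–246.

[15] M. A. Kouritzin (2017). Convergence rates for residual branching particle filters. *J. Math. Anal. Appl.* **449**, 1053–1093.

[16] J. Xiong and Y. Zeng (2011). A branching particle approximation to a filtering micromovement model of asset price. *Stat. Inference Stoch. Process.* **14**, 111–140. Equation numbers refer to the version of May 24, 2010.

[17] Y. Zeng (2003). A partially observed model for micromovement of asset prices with Bayes estimation via filtering. *Math. Finance* **13**, 411–444.
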